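# Small Batches Reverse the Role of Weight Decay in Non-contrastive Self-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

DirectPred and DirectCopy set the predictor of a non-contrastive network to a power of the feature correlation matrix. For linear networks, Wang et al. (2021) proved that weight decay then removes nuisance features and keeps invariant ones. Their analysis uses an accurate correlation matrix, whereas the algorithms estimate it from mini-batches. We show that when the estimate includes the current batch, the conclusion can be reversed, even with unlimited fresh data and infinitesimal steps. If the effective batch size is small relative to the dimensions, and weight decay exceeds the predictor regularization, the network converges to zero or to a scaled projection onto the *nuisance* subspace. We also bound the batch size needed to avoid this. Without predictor regularization, keeping $r$ invariant features while removing nuisance features of augmentation variance $\sigma^2$ requires an effective batch size above $\sigma^2r-1$, for every weight decay and every invertible initialization. For DirectCopy, $(\sigma^2+2)r+2$ suffices to make the desired solution locally attracting.

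## 1 Introduction

Non-contrastive self-supervised learning (**nc-SSL**), exemplified by BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021), trains a network to predict one augmented view of an input from another. It uses no negative pairs, and one of its attractions is a weak dependence on batch size.

The algorithms DirectSet($\alpha$) make its feature learning tractable. They set the predictor to the $\alpha$-th power of the feature correlation matrix. The case $\alpha=1/2$ is DirectPred (Tian et al., 2021), and $\alpha=1$ is DirectCopy (Wang et al., 2021). Suppose augmentations leave an $r$-dimensional subspace $S\subset\mathbb R^d$ unchanged and add noise of variance $\sigma^2$ on its complement $B$. Wang et al. showed that a linear network learns a multiple of the projection onto $S$ when the weight decay $\eta$ lies between $\frac1{4(1+\sigma^2)}$ and $\frac14$.

That theory computes the correlation matrix from the population, or from a full batch of $\mathrm{poly}(d)$ samples. The algorithms use a moving average, with parameter $\mu$, over batches of size $b$. This raises two questions: (1) does weight decay still select the right features, and (2) how large must the batch be?

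**Main Contributions.** We answer both questions for all $\alpha\in[1/2,1]$, when the moving average includes the current batch. The relevant quantity is the *effective batch size* $N=b/(1-\mu)$.

First, we prove that feature selection is reversed when $r$ and $d-r$ exceed a constant multiple of $N$. With no predictor regularization and a large enough identity initialization, the outcomes are as follows.

| Weight decay | Population predictor | Mini-batch predictor |
|---|---|---|
| $0<\eta<\frac1{4(1+\sigma^2)}$ | keeps $S$ and $B$ | **keeps only $B$** |
| $\frac1{4(1+\sigma^2)}<\eta<\frac14$ | keeps only $S$ | **keeps nothing** |

With predictor regularization $\epsilon$, the sign of $\eta-\epsilon$ decides which subspace is eliminated.

Second, we prove a barrier that holds in every dimension. For $\epsilon=0$, any weight decay and any invertible initialization, a limit that ignores $B$ has rank less than $(N+1)/\sigma^2$. Stronger augmentation therefore requires a larger batch. The proof rests on an inequality for weighted Wishart matrices. For DirectCopy, the bound is asymptotically sharp as $\sigma\to\infty$.

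**Organization.** Section 2 reviews related work and Section 3 defines the algorithm. Section 4 presents the reversal and the barrier. Section 5 treats sharpness, robustness and a remedy. The proofs are in the appendices.

## 2 Related Works

**Population dynamics of nc-SSL:** Tian et al. (2021), Halvagal et al. (2023) and Littwin et al. (2024) study feature dynamics under isotropy or alignment assumptions. Ponce et al. (2025) characterize equilibria for general covariances. Arbel et al. (2026) prove convergence for nonparametric encoders with an optimal ridge predictor, and show that regularization removes the directions least correlated across views. These feature-selection results do not model sampling error in the predictor. We show that this error can make regularization remove the *most* correlated directions.

**Mini-batch estimates:** Richemond et al. (2023) compute closed-form predictors, including DirectCopy, from the current batch. They note that the batch size limits the rank of the batchwise regression. The bias caused by inserting a batch estimate into a nonlinear update is familiar from compositional optimization (Wang, Fang & Liu, 2017). Our results determine which features this bias selects. The mechanism turns out to be Hebbian learning, which favors directions of large variance (Oja, 1982).

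**Comparison with Wang et al. (2021):** We keep their network, data and unnormalized loss, and restore the mini-batch estimate from their description of the algorithm. Their finite-sample theorem concerns one large batch, so it does not conflict with ours. To our knowledge, the reversal and the barrier have not appeared before.

## 3 Preliminaries

### 3.1 Notations

We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Nonpositive powers of a positive semidefinite matrix are taken on its range. Throughout,
$$a=1+\sigma^2,\qquad A=I+\sigma^2P_B,\qquad N=\frac b{1-\mu},\qquad u=\frac1N,$$
with $\sigma>0$, $\mu\in[0,1)$, $\alpha\in[1/2,1]$ and $\eta,\epsilon\in[0,1]$.

### 3.2 Mini-batch DirectSet($\alpha$)

At step $i$, the algorithm draws $b$ fresh pairs of views $(x,x')$. Let $\mathbb E_i$ be the average over this batch. Starting from $\hat F_{-1}=0$, it sets
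$$\hat F_i=\mu\hat F_{i-1}+(1-\mu)\,\mathbb E_i[W_ixx^\top W_i^\top],\qquad W_{p,i}=\hat F_i^{\alpha}+\epsilon I,$$
$$W_{i+1}=W_i+\gamma\Big(\mathbb E_i\big[W_{p,i}(W_ix'-W_{p,i}W_ix)x^\top\big]-\eta W_i\Big).\tag{1}$$
This is a gradient step with weight decay on $\frac12\mathbb E_i\|W_pWx-\mathrm{StopGrad}(Wx')\|^2$.

Wang et al. do not specify whether $\hat F$ is refreshed before or after the gradient step. In (1) it is refreshed before, as for the batchwise predictors of Richemond et al. We call the other order, which builds $W_{p,i}$ from $\hat F_{i-1}$, the *delayed* algorithm.

## 4 Theoretical Analysis of Mini-batch DirectSet($\alpha$)

### 4.1 Setup

**Assumption 1 (Linear network model).** The online and target networks share one matrix $W\in\mathbb R^{d\times d}$, trained by (1).

**Assumption 2 (Data distribution).** The input $\bar x$ is drawn from $\mathcal N(0,I_d)$. Given $\bar x$, the views $x,x'$ are independent draws from $\mathcal N(\bar x,\sigma^2P_B)$. The subspace $S=B^\perp$ has dimension $r$, with $1\le r<d$.

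Both assumptions are in force throughout. They give $\mathbb Exx^\top=A$, $\mathbb Ex'x^\top=I$ and $P_Sx=P_Sx'$.

**The small-step limit:** Let $\omega_1,\omega_2,\dots$ list the nonzero numbers among $u,u\mu,u\mu^2,\dots$, each repeated $b$ times. These are the weights of the individual samples in the moving average. They sum to one, and $\omega_1=u$. For independent pairs $(x_j,x_j')$, put
$$f_j=Wx_j,\qquad \hat F=\sum_j\omega_jf_jf_j^\top,\qquad W_p=\hat F^\alpha+\epsilon I.$$
The *mini-batch flow* is
$$\dot W=\Phi(W):=\mathbb E\big[W_p(Wx_1'-W_pWx_1)x_1^\top\big]-\eta W.\tag{2}$$

**Proposition 1.** *For every $W_0$, (2) has a unique solution on $[0,\infty)$ with $W(0)=W_0$. For every $t_0$, the iterates (1) satisfy $\max_{i\le t_0/\gamma}\|W_i-W(\gamma i)\|\to0$ in probability as $\gamma\to0$.*

For comparison, replace $\hat F$ by its mean $F=WAW^\top$, and take $\epsilon=0$ and $W=w_SP_S+w_BP_B$. Then each weight obeys $\dot w_V=w_V(p_V-a_Vp_V^2-\eta)$, where $p_V=(a_Vw_V^2)^\alpha$, $a_S=1$ and $a_B=a$. This gives the window $\frac1{4a}<\eta<\frac14$ of Wang et al. Shrinking the step size does not justify this replacement, because $x_1$ always has weight $u$ in $\hat F$.

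### 4.2 Reversal of Feature Selection

**Theorem 2.** *Let $\eta\ne\epsilon$. There is a constant $C=C(\sigma,\eta,\epsilon)$ such that, whenever $\min(r,d-r)\ge CN$, the flow (2) from $W(0)=\delta I$ satisfies the following for every $\delta>0$.*

1. *If $\eta>\epsilon$, then $W(t)\to cP_B$ for some $c\ge0$. If $\eta>\frac1{4a}$, then $c=0$. If $\eta<\frac1{4a}$ and $(\delta^2\operatorname{tr}A/N)^\alpha\ge\frac1{2a}$, then $c>0$.*
2. *If $\eta<\epsilon$, then $W(t)\to cP_S$ for some $c\ge0$. If $\eta<\epsilon(1-\epsilon)$, then $c>0$.*

We describe the mechanism here and give the proof in Appendix B. In high dimension the vectors $f_j$ are nearly orthogonal. The predictor therefore sends both the online output $f_1$ and the target $Wx_1'$ to approximate multiples of $f_1$. The second view then affects this part of the update only through a scalar, and the flow becomes the Hebbian rule
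$$\dot W\approx W\big(\kappa_0A-(\eta-\epsilon)I\big)$$
with a scalar gain $\kappa_0(t)$. Eliminating the gain gives
$$\frac d{dt}\log\frac{w_B}{w_S^{\,a}}\approx\sigma^2(\eta-\epsilon).$$

**Reversed role of weight decay:** When $\eta>\epsilon$, a nonzero steady state needs a positive gain to offset the decay. A positive gain favors the directions in which the augmented input varies most, and these are the nuisance directions. When $\epsilon>\eta$, the gain is negative and these directions are suppressed. In this regime it is the predictor regularization that produces invariance, and weight decay works against it.

**Downstream tasks:** In the regression task of Wang et al., the label depends on the input only through a unit vector $w^*\in S$. The limit $cP_B$ gives a representation independent of the label. Hence $\|cP_B\hat w-w^*\|\ge1$ for every estimate $\hat w$, however many labels are used.

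### 4.3 Batch Size Needed to Discard Nuisance Features

The next result needs neither high dimension nor identity initialization.

**Theorem 3.** *Let $W(0)$ be invertible. Suppose that along (2), $W(t)^\top W(t)$ converges to a matrix $G$ with $GP_B=0$. If $\eta>\epsilon$, then*
$$\operatorname{rank}G<\frac{N+1}{\sigma^2}\Big(1+\frac{a\epsilon^2}{\eta-\epsilon}\Big).$$
*If $\eta=\epsilon=0$, then $G=0$.*

In particular, if $\epsilon=0$ and $N\le\sigma^2r-1$, no weight decay and no invertible initialization leads to a limit with row space $S$.

At a limit that ignores $B$, the retained features generate a Hebbian gain $\kappa$ for all the discarded ones. For $\epsilon=0$, nuisance features grow back unless $a\kappa\le\eta$. On the other hand, sustaining $k$ features against weight decay forces $\kappa>k\eta/(k+N+1)$. This last bound follows from the next lemma, which holds for every feature covariance.

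**Lemma 4.** *Let $f_j$ be independent $\mathcal N(0,F)$ vectors in $\mathbb R^k$, with $F\succ0$. Let $\hat F=\sum_j\omega_jf_jf_j^\top$, where the weights are positive and sum to one, and $\omega_1=u=1/N$. Define*
$$\Delta(\beta)=(k+N+1)\,u\,\mathbb E\big[f_1^\top\hat F^{\beta-1}f_1\big]-\mathbb E\big[f_1^\top F^{-1}\hat F^\beta f_1\big].$$
*Then $\Delta(\beta)>0$ for $0<\beta<1$, $\Delta(1)=0$, and $\Delta(\beta)<0$ for $1<\beta\le2$.*

The update contains $\hat F^\alpha$ and $\hat F^{2\alpha}$ with opposite signs. The lemma controls both when $\alpha\le1\le2\alpha$, which is exactly the range from DirectPred to DirectCopy. Both proofs are in Appendix C.

## 5 Sharpness, Robustness and Update Order

For DirectCopy, the flow (2) is polynomial and we can linearize it in the full matrix space. Let $\mathcal O_V(c)=\{cUP_V:U\text{ orthogonal}\}$. We call this set *attracting* if every trajectory that starts near it converges to one of its points.

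**Theorem 5.** *Let $\alpha=1$ and $\epsilon=0$.*

1. *If $N\ge(\sigma^2+2)r+2$, then $\mathcal O_S(c)$ is attracting for some $\eta>0$ and $c>0$.*
2. *Let $0<\eta<\frac2{9a}$ and $\delta^2\operatorname{tr}A/N\ge\frac1{2a}$. If the constant $C$ in Theorem 2 is large enough, then $\mathcal O_B(c)$ is attracting for the limiting value $c>0$. Hence every initialization in a neighborhood of $\delta I$ learns only the nuisance subspace.*
3. *For the flow of the delayed algorithm, with any $b$ and $\mu$, every sufficiently small $\eta>0$ makes $\mathcal O_S(c)$ attracting for some $c>0$.*

Theorem 3 and part 1 place the critical effective batch size of DirectCopy between $\sigma^2r-1$ and $(\sigma^2+2)r+2$. Part 2 shows that the reversal does not depend on exact symmetry. Part 3 shows that the barrier comes from using the same samples in the predictor and the gradient: a delay of one step removes it. The proof is in Appendix D.

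## 6 Conclusion

The thresholding role of weight decay in DirectSet($\alpha$) depends on the batch size. When the predictor uses the current batch and is not regularized, removing nuisance features requires an effective batch of about $\sigma^2$ samples or more per retained feature. When the dimensions are large relative to the batch, weight decay removes the invariant features instead.

Like the theory we build on, ours omits normalization of the loss and predictor, as well as the EMA target. The infinite-time statements concern the flow (2), which the stochastic algorithm tracks on finite horizons. We report no experiments. The default settings of Wang et al. have $\epsilon$ far above $\eta$, which is the favorable side of Theorem 2. Whether the same mechanism operates in their deep networks remains open.

## A Basic Properties of the Mini-batch Flow

The standard facts (T1)–(T5) are stated in Appendix E. Let $X$ be the matrix with columns $\sqrt{\omega_j}\,x_j$, viewed as an operator on $\ell^2$ when $\mu>0$. Its Frobenius norm has all moments. Put $M=WX$, so that $\hat F=MM^\top$ and $Me_1=\sqrt u\,f_1$.

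### A.1 Proof of Proposition 1

The matrix $\hat F^\alpha$ is a diagonal block of $|\mathcal D|^{2\alpha}$, where $\mathcal D$ is the symmetric dilation of $W(XX^\top)^{1/2}$. Since $2\alpha\ge1$, (T1) shows that $\Phi$ is locally Lipschitz. Using $\mathbb E[x_1'\mid X]=A^{-1}x_1$ and $\langle y,z-y\rangle\le\|z\|^2/4$, we obtain
$$\langle W,\Phi(W)\rangle\le\tfrac14\operatorname{tr}(WA^{-1}W^\top)-\eta\|W\|_F^2.\tag{3}$$
So solutions are unique and global.

The rest is a standard averaging argument (see Kushner & Yin, 2003). Take a closed ball containing the 1-neighborhood of $W([0,t_0])$, and stop the iterates when they leave it. Extend the data sequence to negative steps. Let $\Phi_i(W)$ be the bracket in (1), computed with all iterates replaced by $W$ and with the moving average taken over the infinite past. The $\Phi_i$ form a stationary ergodic sequence of continuous functions on the ball, with mean $\Phi$. By (T2),
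$$e_L:=\mathbb E\sup_W\Big\|\frac1L\sum_{i=0}^{L-1}\Phi_i(W)-\Phi(W)\Big\|\to0.$$

Before stopping, each increment is $O(\gamma)$ in every $L^p$. Cut time into blocks of length $L\le1/\gamma$, and let $i'$ be the start of the block containing $i$. Then $\hat F_i$ differs from its version frozen at $W_{i'}$ by $O(\gamma L+\mu^{i+1})$ in every $L^p$. By (T1), the actual bracket differs from $\Phi_i(W_{i'})$ by $O((\gamma L+\mu^{i+1})^\alpha)$ in $L^1$.

A second-moment bound over the $O(1/(\gamma L))$ blocks shows that the largest contribution of an incomplete block has mean $O(\sqrt{\gamma L})$. Hence, up to the earlier of $t_0/\gamma$ and the stopping time,
$$\mathbb E\max_i\Big\|W_i-W_0-\gamma\sum_{l<i}\Phi(W_l)\Big\|=O(e_L+\sqrt{\gamma L}).$$
Let $\gamma\to0$ and then $L\to\infty$. Grönwall's inequality gives convergence of the stopped iterates, which also shows that the probability of stopping tends to zero. The same proof applies to the delayed algorithm, whose flow is (2) with $\hat F$ independent of $(x_1,x_1')$. ∎

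### A.2 Factorization of the Flow

For $\beta\ge1/2$, let $J_\beta=XM^\top\hat F^{\beta-1}W$. Then $WJ_\beta=\hat F^\beta W$. Therefore $\Phi(W)=WH(W)$, where
$$H(W)=\mathbb E\big[J_\alpha x_1'x_1^\top-(J_{2\alpha}+2\epsilon J_\alpha)x_1x_1^\top\big]-\epsilon^2A-(\eta-\epsilon)I.\tag{4}$$

**Lemma 6.** *$H$ is continuous and depends on $W$ only through $W^\top W$. If $W=w_SP_S+w_BP_B$, then $H(W)=h_SP_S+h_BP_B$ for scalars $h_S,h_B$.*

*Proof.* We have $\|J_\beta\|\le\|X\|^{2\beta}\|W\|^{2\beta}$. By dominated convergence, it suffices to prove almost sure continuity of $J_\beta$ at each fixed $W_0$. For $\beta>1/2$, the map $M\mapsto M^\top(MM^\top)^{\beta-1}$ is continuous.

For $\beta=1/2$, this map is the transposed polar factor of $M$, which has norm at most one. Almost surely, either $W_0$ is injective on the range of $X$, or $W_0X$ has the same range as $W_0$. In the first case $WX$ has constant rank near $W_0$, so its polar factor is continuous. In the second case $W_0=W_0XL$ for some $L$. Then $W=ML+o(1)$ as $W\to W_0$, so $J_{1/2}=X(M^\top M)^{1/2}L+o(1)$ is continuous at $W_0$.

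Finally, $H(UW)=H(W)$ for orthogonal $U$, and $H(WO)=O^\top H(W)O$ for orthogonal $O$ commuting with $P_B$. If $W=w_SP_S+w_BP_B$, then $H(W)$ commutes with every such $O$, which forces the stated form. ∎

## B Proof of Theorem 2

By Lemma 6, the trajectory is $W=w_SP_S+w_BP_B$, with $w_V>0$ and $\dot w_V=h_Vw_V$ for $V\in\{S,B\}$. Put $n=\min(r,d-r)$ and
$$T=\operatorname{tr}F,\qquad \tau=uT,\qquad q=\tau^\alpha,\qquad \rho=\|W\|_F^2/T,\qquad \kappa_0=\rho q-(q+\epsilon)^2.$$

**Lemma 7.** *There is an absolute constant $C_0$ such that, for $n\ge N$ and $V\in\{S,B\}$,*
$$\big|h_V-(a_V\kappa_0+\epsilon-\eta)\big|\le a_V\zeta\,(q+q^2),\qquad\text{where }\zeta=C_0\sqrt{N/n}.$$

*Proof.* Let $y\in\{Wx_1,Wx_1'\}$ and $\beta\in[1/2,2]$. We claim that
$$\frac{\mathbb E\big[x_1^\top P_VXM^\top\hat F^{\beta-1}y\big]}{a_V\dim V}=\tau^\beta\Big(\frac{\mathbb Ef_1^\top y}T+O\big(\sqrt{N/n}\big)\Big).\tag{5}$$
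The ratio $\mathbb Ef_1^\top y/T$ is $1$ or $\rho$, respectively. The lemma then follows by taking the trace of (4) over $V$.

Each eigenvalue of $F$ has multiplicity at least $n$. Thus $\|F\|\le T/n\le\tau$ and $\operatorname{tr}F^2\le T^2/n$. By (T3), $\|M\|=O(\sqrt\tau)$ in every fixed $L^p$. Also $\|y\|=O(\sqrt T)$ in every fixed $L^p$.

A direct computation gives
$$\mathbb E\Big\|\frac{X^\top P_Vx_1}{a_V\dim V}-\sqrt u\,e_1\Big\|^2=\frac{1+u}{\dim V}\le\frac2n.$$
Moreover, $\|M^\top\hat F^{\beta-1}y\|\le\|M\|^{2\beta-1}\|y\|$, which is $O(\tau^\beta\sqrt N)$ in $L^2$. By Cauchy–Schwarz, the left side of (5) equals
$$u\,\mathbb E[f_1^\top\hat F^{\beta-1}y]+O\big(\tau^\beta\sqrt{N/n}\big).$$

For $s>0$ and $\beta\in[1/2,2]$, we have $\sqrt s\,|s^{\beta-1}-1|\le(1+\sqrt s)|s-1|$. Applying this to the nonzero eigenvalues of $M^\top M/\tau$ gives
$$\sqrt u\,\big\|(\hat F^{\beta-1}-\tau^{\beta-1}I)f_1\big\|\le\tau^{\beta-3/2}\Big(1+\frac{\|M\|}{\sqrt\tau}\Big)\big\|(M^\top M-\tau I)e_1\big\|.$$
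The last factor has second moment $u(1+u)\operatorname{tr}F^2\le2\tau^2N/n$. Since $\sqrt u\|y\|=O(\sqrt\tau)$, Hölder's inequality lets us replace $\hat F^{\beta-1}$ by $\tau^{\beta-1}I$ at a cost of $O(\tau^\beta\sqrt{N/n})$. This proves (5). ∎

We now prove the theorem. Choose $C\ge1$ so that $\zeta\le1/6$ and $12a\zeta<\sigma^2|\eta-\epsilon|$. If $\eta<\frac1{4a}$, also require $a\zeta<\frac1{4a}-\eta$.

**Boundedness:** Let $z=a(d-r)w_B^2/T$ and $\bar a=1-z+az\in[1,a]$. Then $\rho=1-z+z/a\le1$, and $\bar a\rho\ge1$ by Cauchy–Schwarz. Lemma 7 gives
$$\frac{\dot T}{2T}=(1-z)h_S+zh_B=\bar a(\kappa_0+e)+\epsilon-\eta,\qquad|e|\le\zeta(q+q^2).\tag{6}$$
If $q\ge2$, then $\kappa_0+e\le-q^2/4-4\epsilon$, so (6) is at most $-1$. Hence $q\le2$ after a finite time, and $W$ is bounded.

**One subspace vanishes:** Once $q\le2$, Lemma 7 gives
$$\Big|\frac d{dt}\log\frac{w_B}{w_S^{\,a}}-\sigma^2(\eta-\epsilon)\Big|\le12a\zeta<\sigma^2|\eta-\epsilon|.$$
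Both weights are bounded. So $w_S\to0$ if $\eta>\epsilon$, and $w_B\to0$ if $\eta<\epsilon$.

**The other weight converges:** Let $V$ be the remaining subspace. At $W=wP_V$, homogeneity makes $h_V$ a quadratic polynomial in $w^{2\alpha}$ with negative leading coefficient. It therefore has finitely many zeros. If $\liminf w_V<\limsup w_V$, choose a level between them that is not a zero. By continuity of $H$, this level can eventually be crossed in only one direction, a contradiction. Thus $W\to cP_V$, and the limit is an equilibrium.

**The value of $c$:** Let $\eta>\epsilon$. If $\eta>\frac1{4a}$, then (3) rules out an equilibrium $cP_B$ with $c>0$. If $\eta<\frac1{4a}$, put $q_0=\frac1{2a}-\epsilon\in(0,\frac12)$. Since $\bar a\rho\ge1$ and $\bar a\le a$, at $q=q_0$ the right side of (6) is at least
$$(q_0+\epsilon)-a(q_0+\epsilon)^2-\eta-a\zeta=\tfrac1{4a}-\eta-a\zeta>0.$$
The condition on $\delta$ gives $q(0)\ge q_0$. Hence $q\ge q_0$ for all time, and $c>0$.

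Finally, if $\eta<\epsilon(1-\epsilon)$, then $h_S=\epsilon-\epsilon^2-\eta>0$ at $W=0$. By continuity, $W$ cannot converge to zero. ∎

## C Proofs for the Batch Size Barrier

### C.1 Proof of Lemma 4

We use Gaussian integration by parts in the manner of Stein (1981) and Haff (1979), followed by a rotation of two samples. Define the linear functional
$$\Lambda[\chi]=(k+N+1)\,u\,\mathbb E[f_1^\top\chi(\hat F)f_1]-\mathbb E[f_1^\top F^{-1}\hat F\chi(\hat F)f_1],$$
so that $\Delta(\beta)=\Lambda[s^{\beta-1}]$. Since $\mathbb E[f_1^\top F^{-1}\hat Ff_1]=(u(k+2)+1-u)\operatorname{tr}F$, we have $\Lambda[1]=0$.

For $\lambda>0$, put $R=(\hat F+\lambda I)^{-1}$ and $\ell=uf_1^\top Rf_1$. The main step is to prove
$$\Lambda\big[(s+\lambda)^{-1}\big]\ge2\,\mathbb E\ell^2>0.\tag{7}$$

**Integration by parts:** Stein's identity gives $\mathbb E[f_1^\top F^{-1}\hat FRf_1]=\mathbb E\operatorname{div}_{f_1}(f_1-\lambda Rf_1)$. We compute
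$$\operatorname{div}_{f_1}(Rf_1)=(1-\ell)\operatorname{tr}R-uf_1^\top R^2f_1.$$
Substituting $\lambda\operatorname{tr}R=k-\sum_j\omega_jf_j^\top Rf_j$ and $\lambda R^2=R-R\hat FR$ yields
$$\operatorname{div}_{f_1}(f_1-\lambda Rf_1)=(k+2)\ell-2\ell^2+\sum_{j\ge2}\frac{\omega_j}u\,\xi_j,$$
where
$$\xi_j=(1-\ell)\,uf_j^\top Rf_j-(uf_j^\top Rf_1)^2.$$
Since $\sum_{j\ge2}\omega_j/u=N-1$, (7) follows once we show that $\mathbb E\xi_j\le\mathbb E\ell$.

**Rotating two samples:** Fix $j\ge2$ and condition on all samples except $f_1$ and $f_j$. Let $L=\lambda I+\sum_{l\ne1,j}\omega_lf_lf_l^\top$. The vectors $y=\sqrt u\,L^{-1/2}f_1$ and $z=\sqrt u\,L^{-1/2}f_j$ are independent centered Gaussians with the same law. Put
$$\theta=\omega_j/u,\quad Y=\|y\|^2,\quad Z=\|z\|^2,\quad g=y^\top z,\quad \Gamma=1+Y+\theta Z+\theta(YZ-g^2).$$
Apply the identity $U^\top(I+UU^\top)^{-1}U=I-(I+U^\top U)^{-1}$ to $U=[y,\sqrt\theta z]$. It gives
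$$1-\ell=\frac{1+\theta Z}\Gamma,\qquad uf_j^\top Rf_1=\frac g\Gamma,\qquad uf_j^\top Rf_j=\frac{Z(1+Y)-g^2}\Gamma.$$
Consequently $\xi_j=Z/\Gamma-2g^2/\Gamma^2$. Also $\ell\ge Y/\Gamma$, because $YZ\ge g^2$.

The law of $(y,z)$ is invariant under $(y,z)\mapsto(y\cos t+z\sin t,\ z\cos t-y\sin t)$. At $t=0$, the derivatives of $g$ and $\Gamma$ are $Z-Y$ and $2(1-\theta)g$. Since $\Gamma\ge1$, we may differentiate the constant function $t\mapsto\mathbb E[g/\Gamma]$ under the expectation. This gives
$$\mathbb E\Big[\frac{Z-Y}\Gamma-\frac{2(1-\theta)g^2}{\Gamma^2}\Big]=0.$$
Hence $\mathbb E\xi_j=\mathbb E[Y/\Gamma-2\theta g^2/\Gamma^2]\le\mathbb E\ell$, which proves (7).

**From resolvents to powers:** For $s>0$ and suitable constants $c_\beta>0$,
$$s^{\beta-1}=c_\beta\int_0^\infty\frac{\lambda^{\beta-1}}{s+\lambda}\,d\lambda\qquad(0<\beta<1),$$
$$s^{\beta-1}=c_\beta\int_0^\infty\lambda^{\beta-2}\Big(1-\frac\lambda{s+\lambda}\Big)d\lambda\qquad(1<\beta<2).$$
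These formulas apply because $f_1$ lies in the range of $\hat F$. We may exchange $\Lambda$ with the integrals: the first term has a nonnegative integrand, and the absolute integral of the second is at most $\|F^{-1}f_1\|\|f_1\|\|\hat F\|^\beta$. The claimed signs now follow from (7) and $\Lambda[1]=0$.

For $\beta=2$, use $s=\lim_{\lambda\to\infty}\big(\lambda-\frac{\lambda^2}{s+\lambda}\big)$. Dominated convergence and (7) give $\Delta(2)\le-2u^2\mathbb E\|f_1\|^4<0$. ∎

### C.2 Proof of Theorem 3

Assume $k=\operatorname{rank}G\ge1$. By (3), this forces $\eta\le1/4$, and so $\epsilon\le1/4$. Let $V\subset S$ be the range of $G$. By Lemma 6, $H(W(t))\to H_\infty:=H(G^{1/2})$.

**Structure of the limit:** At $W=G^{1/2}$, we have $Wx_1'=f_1$, and the $f_j$ have covariance $F=G$, which is invertible on $V$. With $\chi(s)=(1-2\epsilon)s^{\alpha-1}-s^{2\alpha-1}$, (4) becomes
$$H_\infty+\epsilon^2A+(\eta-\epsilon)I=\mathbb E\sum_j\omega_j\big(f_j^\top\chi(\hat F)f_1\big)\,x_jx_1^\top.$$
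The scalar coefficients depend only on the vectors $P_Vx_j$. The vectors $P_{V^\perp}x_j$ are centered, mutually independent, and independent of the former. So the right side is block diagonal for $V\oplus V^\perp$. On $V^\perp$ it equals $\kappa A$, where $\kappa=u\,\mathbb E[f_1^\top\chi(\hat F)f_1]$.

Since $x_1^\top P_Vx_j=f_1^\top F^{-1}f_j$, its trace on $V$ is
$$\mathbb E[f_1^\top F^{-1}\hat F\chi(\hat F)f_1]=(k+N+1)\kappa-(1-2\epsilon)\Delta(\alpha)+\Delta(2\alpha).$$
By Lemma 4, this is strictly less than $(k+N+1)\kappa$.

**The retained features:** The derivative of $W^\top W$ converges to $H_\infty^\top G+GH_\infty$, so this matrix must vanish. Multiplying by $G^{-1}$ on $V$ shows that $H_\infty$ has trace zero on $V$. Therefore
$$k(\eta-\epsilon+\epsilon^2)<(k+N+1)\kappa.\tag{8}$$

**The nuisance features:** On $B$, the matrix $H_\infty$ acts as the scalar $h=a\kappa-a\epsilon^2-(\eta-\epsilon)$. Suppose $h>0$. Choose $h'\in(0,h)$ that is not the real part of an eigenvalue of $H_\infty$. By (T4), there is a symmetric $Q$ with a positive eigenvalue such that $H_\infty Q+QH_\infty^\top\succ2h'Q$.

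For all large $t$, every solution of $\dot z=H(W(t))^\top z$ then satisfies $\frac d{dt}z^\top Qz\ge2h'z^\top Qz$. Any solution with $z^\top Qz>0$ at such a time is unbounded. But the rows of $W(t)$ are bounded solutions, and they span all solutions because $W(0)$ is invertible. Hence $h\le0$.

Combining $h\le0$ with (8) gives
$$k\sigma^2(\eta-\epsilon)<(N+1)(\eta-\epsilon+a\epsilon^2).$$
For $\eta>\epsilon$ this is the stated bound. For $\eta=\epsilon=0$ it is a contradiction. ∎

## D Proof of Theorem 5

**The exact flow:** Let $T=\operatorname{tr}F$, $T_2=\operatorname{tr}F^2$ and $v=\sum_j\omega_j^2=u/(1+\mu)\in(u/2,u]$. Write $\hat F=uf_1f_1^\top+\hat F_-$. The second term is independent of the first pair, and
$$\mathbb E\hat F_-=(1-u)F,\qquad \mathbb E\hat F_-^2=(1-u)^2F^2+(v-u^2)(TF+F^2).$$
Dropping the index 1, Wick's formula gives
$$\begin{aligned}
\mathbb E[ff^\top Wx'x^\top]&=FW+(\|W\|_F^2I+WW^\top)WA,\\
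\mathbb E[\|f\|^2fx^\top]&=(TI+2F)WA,\\
\mathbb E[(f^\top Ff)fx^\top]&=(T_2I+2F^2)WA,\\
\mathbb E[\|f\|^4fx^\top]&=\big((T^2+2T_2)I+4TF+8F^2\big)WA.
\end{aligned}$$
Collecting terms, we obtain
$$\dot W=(F-\eta I)W+LWA,\qquad L=uWW^\top+\kappa I-\nu_1TF-\nu_2F^2,\tag{9}$$
where
$$\kappa=u\big(\|W\|_F^2-uT^2-(1+u)T_2\big),\quad \nu_1=u+v+2u^2,\quad \nu_2=1+2u+v+4u^2.$$
The delayed flow is (9) with $u$ replaced by $0$ and $v$ unchanged.

**Equilibria:** Let $V\in\{S,B\}$ have dimension $k$. Let $a_1$ and $a_2$ be the eigenvalues of $A$ on $V$ and $V^\perp$. At $W=cP_V$, put
$$\phi=a_1c^2,\qquad m=1+u+uk,\qquad p=a_1m\phi,\qquad D=(v+u^2)k+v+3u^2.$$
Then $\kappa=ukp(1-p)/(a_1^2m)$. For $c>0$, the set $\mathcal O_V(c)$ consists of equilibria exactly when
$$p-(1+D/m^2)\,p^2=a_1\eta.\tag{10}$$

**Linearization:** Split a perturbation into blocks $E_{11},E_{12},E_{21},E_{22}$ along $V\oplus V^\perp$. The block $E_{21}$ and the skew part of $E_{11}$ span the tangent space of $\mathcal O_V(c)$, so they have eigenvalue zero.

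The blocks $E_{12}$ and $E_{22}$ change $F$ and $L$ only at second order. At equilibrium, $L$ equals $(\eta-\phi)/a_1$ on $V$ and $\kappa$ on $V^\perp$. These two blocks therefore have eigenvalues $(\phi-\eta)(1-a_2/a_1)$ and $a_2\kappa-\eta$.

A symmetric $E_{11}$ may be taken diagonal by rotational symmetry. The eigenvalues of $F$ on $V$ then obey
$$\dot\phi_l=2\phi_l\big[(1+u)\phi_l+a_1\kappa-a_1\nu_1T\phi_l-a_1\nu_2\phi_l^2-\eta\big].$$
Traceless perturbations leave $T$ and $\kappa$ unchanged to first order. Scalar perturbations decay when the left side of (10) has negative derivative at $p$. So by (T5), $\mathcal O_V(c)$ is attracting if the following four conditions hold:

- (S1) $2(1+D/m^2)p>1$;
- (S2) $(\nu_1k+2\nu_2)\,p>(1+u)m$;
- (S3) $(a_2-a_1)(\phi-\eta)>0$;
- (S4) $a_2\kappa<\eta$.

Without delay, $\nu_1\ge\frac32u(1+u)$ and $\nu_2\ge(1+u)^2$. In that case $p\ge2/3$ implies (S1) and (S2).

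**Part 1:** Take $V=S$ and $p=2/3$, and define $\eta=\frac29(1-2D/m^2)$ by (10). Condition (S4) becomes
$$\sigma^2ur+2D/m<1+u.$$
From $v\le u$ and $m\ge1+2u$, we get $D/m<u(r+\frac32)$. So (S4) holds when $N\ge(\sigma^2+2)r+2$, and it implies $\eta>a\kappa>0$. Finally, $m<3/2$ gives $\phi>4/9>\eta$, which is (S3).

**Part 2:** Take $V=B$. Appendix B shows that the limit has $uk\phi=q\ge\frac1{2a}$. Hence $p>1/2$, and $p$ is the larger root of (10). As $k/N\to\infty$, we have $m\to\infty$ and $D/m^2\le6N/k\to0$. Thus, uniformly in $b$ and $\mu$,
$$p\to\frac{1+\sqrt{1-4a\eta}}2>\frac23,\qquad \phi\to0,\qquad \kappa\to\frac\eta a.$$
All four conditions hold for large $C$. The basin of an attracting set is open, which gives the statement about nearby initializations.

**Part 3:** Take $V=S$ and $u=0$. Then $m=1$, $\kappa=0$ and $p=\phi$. For small $\eta>0$, take the larger root of (10). Conditions (S1), (S3) and (S4) are immediate. Condition (S2) reads $(2+D+v)p>1$. It holds for small $\eta$ because $p\to1/(1+D)$ as $\eta\to0$. ∎

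## E Technical Tools

**(T1) Matrix functions** (Bhatia, 1997, Lemma VII.5.5 and Theorem X.1.1). If $\varphi$ is $L$-Lipschitz on an interval containing the spectra of symmetric matrices $Y,Z$, then $\|\varphi(Y)-\varphi(Z)\|_F\le L\|Y-Z\|_F$. If $Y,Z\succeq0$ and $0<\alpha\le1$, then $\|Y^\alpha-Z^\alpha\|\le\|Y-Z\|^\alpha$.

**(T2) Ergodic theorem** (Krengel, 1985, §4.2). The averages of an integrable stationary ergodic sequence in a separable Banach space converge to its mean in $L^1$.

**(T3) Gaussian matrix norms** (Chevet's inequality and Gaussian concentration; Vershynin, 2018, Theorems 8.7.1 and 5.2.2). If $Z$ has independent standard Gaussian entries and $F,\Omega\succeq0$, then
$$\big(\mathbb E\|F^{1/2}Z\Omega^{1/2}\|^p\big)^{1/p}\le C_p\Big(\sqrt{\|\Omega\|\operatorname{tr}F}+\sqrt{\|F\|\operatorname{tr}\Omega}\Big).$$
We use this with $\Omega=\operatorname{diag}(\omega_j)$. The case of infinitely many weights follows by monotone convergence.

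**(T4) Inertia theorem** (Ostrowski & Schneider, 1962). If a real matrix $Y$ has no eigenvalue on the imaginary axis, there is a symmetric $Q$ with $YQ+QY^\top\succ0$. The number of positive eigenvalues of $Q$ equals the number of eigenvalues of $Y$ with positive real part.

**(T5) Manifolds of equilibria** (Prüss et al., 2009, Theorem 2.1). Let $\mathcal M$ be a compact smooth manifold of zeros of a smooth vector field. Suppose that at each point of $\mathcal M$ the Jacobian is diagonalizable, its kernel is the tangent space, and its other eigenvalues are negative. Then every trajectory starting near $\mathcal M$ converges to a point of $\mathcal M$.
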